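# Guaranteed Speedup of Hierarchical Hash Codes via Sampled Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical hash code of Jeong, Kim and Song addresses $d^k$ buckets with $dk$ activations. Its speedup is estimated by assuming that the data spread evenly over these buckets. We ask how much speedup can be guaranteed for every feature distribution when the activations come from one fully connected layer on fixed $D$-dimensional features. With $k_s$ active buckets per item, we prove that the answer is $\Theta(\min\{d^k/k_s,\ kdD\})$, with absolute constants, for all values of the four parameters. When $d$ is a power of two and $k_s=1$, hyperplanes through randomly sampled data points attain the optimal order without training.

## 1. Introduction

A hash table accelerates similarity search only if a typical query retrieves a small part of the database. Jeong and Song [8] learn such tables by giving each of $d$ network activations its own bucket. Jeong, Kim and Song [7] use $k$ blocks of $d$ activations and read the winning indices as a path in a tree. This gives $d^k$ buckets and an estimated speedup of about $d^k/k_s^2$.

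That estimate presumes uniformly distributed codes, and the hash function may be unable to produce them. All nodes at one depth of the tree share the same $d$ activations, so they cannot be balanced separately. Moreover, the ImageNet experiment of [7] freezes the backbone and trains only one fully connected layer. What speedup can such a layer always achieve, whatever features it receives?

We show that the guaranteed speedup has order
$$\min\{d^k/k_s,\ kdD\},$$
where $D$ is the feature dimension. The second term is the number of weights in the layer. For $k_s=1$, a speedup of order $d^k$ is therefore available for every distribution exactly when $d^{k-1}=O(kD)$. Beyond that depth, the guarantee grows only linearly in $k$.

The upper bound is a dimension count. The main work is to reach it when $d^k$ is comparable to $kdD$. The levels must then be nearly independent, and together they must also cut through about $kdD$ tight clusters. For binary splits, we show that a hyperplane through $D$ random data points meets both requirements on every distribution. This gives a sampling algorithm when $d$ is a power of two. A variational argument supplies the splits needed for the remaining branching factors.

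## 2. Related works

The optimization results of [7, 8] assign target codes within a minibatch. They do not address whether the hashing layer can realize balanced codes on the whole distribution. Random hyperplane hashing [4] chooses hyperplanes independently of the data, so it can send a concentrated distribution almost entirely to one bucket.

Mass partition theorems give distribution-free guarantees. Soberón [12] and Karasev, Hubard and Aronov [9] proved that $D$ measures in $\mathbb R^D$ have a common convex equipartition into any number of parts; see also [3]. Using this level by level gives speedup of order $\min\{d^k,dD\}$ for $k_s=1$ (Lemma 3). Spare levels can go on cutting $D$ cells each, but too few are spare when $d^k$ is comparable to $kdD$. For $d=2$, exact balance is the Grünbaum–Hadwiger–Ramos problem [2, 10, 13]. Our upper bound follows the parameter-counting idea of Avis [1] and Ramos [10]. We study average retrieval cost for $d$-way levels, and make no claim about exact equipartitions.

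Trees that split along hyperplanes through sample points were analyzed by Devroye, King and McDiarmid [14]. The associated separation probability is the population version of Randles' interdirection count [11]. Devroye and King [6, Lemma 1] showed that two further random points fall on the same side with probability at most $\frac12+\frac1{2(D+1)}$. We strengthen this to an operator inequality, using the classical Pauli bound for antisymmetric functions [5], and apply it to the overlay of several trees.

## 3. Problem formulation

Fix integers $d\ge2$, $k\ge1$, $D\ge1$ and $1\le k_s\le d$. A *mass* is a Borel probability measure on $\mathbb R^D$ that vanishes on every hyperplane. Every distribution with a density is a mass.

A hashing layer $f=(f^1,\dots,f^k)$ consists of affine maps $f^v:\mathbb R^D\to\mathbb R^d$. For $v<k$, let $h^v(x)\in\{0,1\}^d$ mark the largest coordinate of $f^v(x)$. Let $h^k(x)$ mark the $k_s$ largest coordinates of $f^k(x)$. Ties favor smaller indices. The hash function and speedup factor of [7] are
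$$r(x)=\bigotimes_{v=1}^k h^v(x),\qquad \mathrm{SUF}(f,\mu)=\frac1{\Pr[r(x)^\top r(y)\ne0]},$$
where the query $x$ and the item $y$ are independent draws from a mass $\mu$. We study the *guaranteed speedup*
$$\mathrm{SUF}^*=\inf_\mu\ \sup_f\ \mathrm{SUF}(f,\mu).$$

For a finite measurable partition $\Pi$, let $1_\Pi(x,y)$ indicate that $x$ and $y$ share a cell, and put
$$\operatorname{coll}(\Pi)=\mathbb E\,1_\Pi(x,y)=\sum_{A\in\Pi}\mu(A)^2 .$$
We ignore null cells and write $\Pi\wedge\Pi'$ for the common refinement.

A *tree* is a finite decision tree whose internal nodes branch on the largest of several distinct affine functions. We identify it with its partition into leaves. A hyperplane split is a tree with two leaves. For every $g$, there is a tree whose leaves are $g$ parallel slabs of equal mass.

## 4. Methods

Section 4.1 determines $\mathrm{SUF}^*$ by reducing the lower bound to the construction of one tree per level. Section 4.2 constructs the trees by sampling, and Section 4.3 treats arbitrary $d$. The lemmas are proved in the supplementary material.

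### 4.1 Determining the guaranteed speedup

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d,k,k_s,D$,*
$$c\,\min\Big\{\frac{d^k}{k_s},\ kdD\Big\}\ \le\ \mathrm{SUF}^*\ \le\ \min\Big\{\frac{d^k}{k_s},\ 4k(d-1)(D+1)\Big\}.$$

*Proof.* Each code has $k_s$ active buckets, so Cauchy–Schwarz gives
$$\Pr[r(x)^\top r(y)\ne0]\ \ge\ \frac{\|\mathbb E\,r(x)\|_2^2}{k_s}\ \ge\ \frac{k_s}{d^k}.$$

For the other upper bound, put $P=(d-1)(D+1)$. A *wall* of a level with activations $a_1,\dots,a_d$ is a hyperplane $\{a_i=a_j\}$, where $a_i-a_j$ is nonconstant. The walls depend only on the $P$ coefficients of the functions $a_i-a_d$. Let $W\subset(\mathbb R^D)^{P+1}$ be the set of tuples whose points all lie on walls of a single level, for some choice of that level.

For each point of such a tuple, choose a wall containing it and a coordinate with nonzero coefficient in that wall's equation. This coordinate is a rational function of the $P$ coefficients and the point's other $D-1$ coordinates. Hence $W$ is covered by finitely many images of rational maps in
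$$P+(P+1)(D-1)=(P+1)D-1$$
variables. The $(P+1)D$ components of each map are algebraically dependent. Multiplying the resulting relations gives a nonzero polynomial $F$ that vanishes on $W$.

Choose $N=2kP$ centers such that $F$ is nonzero on every ordered $(P+1)$-tuple of distinct centers. Almost every choice works. By continuity, $F$ remains nonzero when the centers move within sufficiently small balls. The walls of any level therefore meet at most $P$ of these balls.

Let $\mu$ be the equal mixture of the uniform distributions on the balls. For any $f$, at least $N-kP=kP$ balls meet no wall of any level, and $r$ is constant on each of them. The retrieval probability is at least $kP/N^2=1/(4kP)$.

For the lower bound, let the last level be a partition $\Pi$ into $g=\lfloor d/k_s\rfloor\ge d/(2k_s)$ slabs of equal mass. If $k=1$, Lemma 1 gives speedup at least $g$. If $k\ge2$, Theorem 3 supplies $k-1$ trees with at most $d$ leaves such that
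$$\operatorname{coll}(\Pi\wedge\Gamma_1\wedge\dots\wedge\Gamma_{k-1})\le\frac{6k_s}{d^k}+\frac{2C}{kdD}.$$
Lemma 1 completes the proof. ∎

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_{k-1}$ be trees with at most $d$ leaves, and let $\Gamma_k$ be a tree with at most $\lfloor d/k_s\rfloor$ leaves. Then*
$$\sup_f\mathrm{SUF}(f,\mu)\ge 1/\operatorname{coll}(\Gamma_1\wedge\dots\wedge\Gamma_k).$$

*Proof.* See Section A. ∎

The wall argument also applies with all $dk$ activations treated as one level. Thus no rule that selects buckets from the ordering of $dk$ affine activations can guarantee speedup above $4(dk-1)(D+1)$. Once $d^k/k_s\ge kdD$, the hierarchical rule of [7] is optimal among all such rules up to a constant factor.

### 4.2 Sampling the hierarchical hash code

A *sampled split* of a cell $A$ cuts it by the hyperplane through $D$ independent draws from $\mu(\cdot\mid A)$. Suppose that $d$ is a power of two, and put
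$$L=\min\{\log_2d,\ D+1\},\qquad m=d/2^L .$$
Start each of $k$ trees from $m$ slabs of equal mass. Then perform $L$ rounds, applying in each round an independent sampled split to every leaf of every tree. The resulting trees have at most $d$ leaves. Unless $d>2^{D+1}$, we have $m=1$ and there are no initial slabs.

For $k\ge2$ define
$$c_k=\min\Big\{k,\ \ 2+\frac{72}{k+3}+\frac{k^2}{2^k}+\frac{k^3}{8}\Big(\frac34\Big)^{k-2}\Big\}.$$
The second expression is below $15$ at $k=16$ and decreases from there. Hence $2\le c_k\le15$, and $c_k\to2$ as $k\to\infty$.

**Theorem 2.** *Let $d$ be a power of two and $k\ge2$. For every mass and every fixed partition $\Pi$, the sampled trees satisfy*
$$\mathbb E\operatorname{coll}(\Pi\wedge\Gamma_1\wedge\dots\wedge\Gamma_k)\le\frac{\operatorname{coll}(\Pi)}{d^k}+\frac{12c_k}{kdD}.$$
*For $d=2$, the last term can be replaced by $c_k/(kD)$.*

*Proof.* After $j$ rounds, let $q_j$ be the expected collision probability of one tree. Let $p_j$ be that of the common refinement of $\Pi$ and all the trees. For $j<L$, Lemma 2 gives
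$$q_j\le\frac1{m2^j}\Big(1+\frac1{D+1}\Big)^j\le\frac e{m2^j},\qquad p_{j+1}\le2^{-k}p_j+\frac{c_k}{kD}\,q_j .$$
For $d=2$ there is one round and $q_0=1$, which proves the last claim. In general, summing the recurrence yields
$$p_L\le2^{-kL}p_0+\frac{e\,c_k}{kD\,m2^{L-1}}\sum_{i\ge0}2^{-(k-1)i}\le2^{-kL}p_0+\frac{4e\,c_k}{kdD}.$$
If $m=1$, the first term equals $d^{-k}\operatorname{coll}(\Pi)$. Otherwise $L=D+1$ and $p_0\le1/m$, so that term is at most $2^{-(k-1)(D+1)}/d\le1/(kdD)$. Finally, $4e\,c_k+1\le12c_k$. ∎

**Lemma 2.** *Let $k\ge2$, and let $\Pi$ refine each of the partitions $\Gamma_1,\dots,\Gamma_k$. Obtain $\Gamma'_1,\dots,\Gamma'_k$ by independent sampled splits of all their cells. Then*
$$\mathbb E\operatorname{coll}(\Gamma'_v)\le\frac12\Big(1+\frac1{D+1}\Big)\operatorname{coll}(\Gamma_v),$$
$$\mathbb E\operatorname{coll}(\Pi\wedge\Gamma'_1\wedge\dots\wedge\Gamma'_k)\le\frac{\operatorname{coll}(\Pi)}{2^k}+\frac{c_k}{kD}\cdot\frac1k\sum_{v=1}^k\operatorname{coll}(\Gamma_v).$$

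*Proof.* See Section B. ∎

For $d=2$, the limiting constant $2$ is sharp for this construction. Let $\mu$ be the law of $(t,t^2,\dots,t^D)$ with $t$ uniform on $[0,1]$. A sampled hyperplane meets this curve only at its $D$ sample points. With probability $2/(kD+2)$, the points $x$ and $y$ are adjacent among all $kD+2$ draws, and then they collide.

### 4.3 Extension to arbitrary branching factors

Rounding $d$ down to a power of two can lose a factor exponential in $k$ in the number of buckets. The next theorem avoids this loss.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $d\ge2$, $k\ge1$, mass $\mu$, and partition $\Pi$ into $g$ cells of equal mass, there are trees with at most $d$ leaves such that*
$$\operatorname{coll}(\Pi\wedge\Gamma_1\wedge\dots\wedge\Gamma_k)\le\frac3{g\,d^k}+\frac C{kdD}.$$

*Proof.* If $k=1$, use Lemma 3 with $b=d$. If $D=1$, divide the line into $k(d-1)+1$ intervals of equal mass and give $d-1$ of the cut points to each tree. Assume from now on that $k,D\ge2$.

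If $d>k$, apply Lemma 3 with $b=\lfloor d/2\rfloor\ge d/3$, followed by one round of sampled splits. By Lemma 2, the expected collision probability is at most
$$\frac1{g(2b)^k}+\frac{2^{1-k}}{bD}+\frac{15}{kbD}.$$
This suffices because $2^{1-k}\le1/k$ and $(d/2b)^k\le(1+\frac1{d-1})^k<3$.

If $d\le k$, draw $k$ independent trees from the distribution in Lemma 4. In both cases, some outcome is no worse than the expectation. ∎

**Lemma 3.** *Let $b,k\ge1$, and let $\Pi$ have $g$ cells of equal mass. There are $k$ trees, each with $b$ leaves of mass $1/b$, such that every cell of $\Pi\wedge\Gamma_1\wedge\dots\wedge\Gamma_k$ has mass at most $\max\{1/(gb^k),\ 2/(bD)\}$.*

**Lemma 4.** *Let $2\le d\le k$ and $D\ge2$. For every mass there is a finitely supported distribution on trees with $d$ leaves such that, for every fixed $\Pi$, $k$ independent draws satisfy*
$$\mathbb E\operatorname{coll}(\Pi\wedge\Gamma_1\wedge\dots\wedge\Gamma_k)\le\frac{\operatorname{coll}(\Pi)}{d^k}+O\Big(\frac1{kdD}\Big).$$
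*The implied constant is absolute.*

*Proof of Lemmas 3 and 4.* See Section C. ∎

## 5. Implementation details

> **Algorithm 1: Sampled hashing layer** ($d$ a power of two, $k_s=1$)
>
> 1. Set $L=\min\{\log_2d,D+1\}$. Initialize $k$ trees with $d/2^L$ slabs of equal mass.
> 2. Repeat $L$ times: in every leaf of every tree, draw $D$ points and split along their affine hull.
> 3. Convert each tree into $d$ affine activations by Equation (1) in Section A.

**Cost.** There are at most $k(d-1)$ splits, each using $O(D^3)$ arithmetic operations once its points are drawn. Slabs, where needed, require quantiles of one coordinate. The affine layer approaches the collision probability of the trees as the scale parameter in (1) tends to zero.

**Sampling.** Ordinary draws from $\mu$ suffice for the splits. Put $\theta=1/(kdD)$, use rejection sampling, and stop splitting a cell if $\lceil8(D+\ln(kd/\theta))/\theta\rceil$ draws produce fewer than $D$ points in it. By Chernoff and union bounds, with probability at least $1-\theta$ this happens only to cells of mass below $\theta$. A point in such a cell has a bucket of mass below $\theta$. The expected collision probability therefore increases by at most $2\theta$, and the number of draws is polynomial in $k,d,D$.

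**Compound codes.** For $k_s>1$ and $k\ge3$, sample $k-1$ trees and use $\lfloor d/k_s\rfloor$ slabs as the last level. Taking these slabs as $\Pi$ in Theorem 2 gives the order in Theorem 1. For $k=2$ with $k_s>1$, and for general $d$, our proof gives existence but no efficient algorithm.

## 6. Conclusion

We have determined, up to absolute constants, the speedup that the hierarchical hash of [7] can guarantee on fixed features. It is the smaller of $d^k/k_s$ and the number of weights in the hashing layer. The result concerns average retrieval cost and does not bound search accuracy or the largest bucket. The extremal distributions have about $2kdD$ very tight clusters, and a particular dataset may allow much greater speedup.

# Supplementary material

Kernels act as integral operators on $L^2(\mu)$. Unless stated otherwise, expectations of kernels are over independent $x,y\sim\mu$.

## A. Proof of Lemma 1

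For a leaf $\lambda$ of a tree, let $\ell_0,\ell_1,\dots$ be the affine functions of the branches on its path from the root. Define
$$a_\lambda=\sum_i t^i\ell_i,\qquad t>0.\tag{1}$$
Suppose that $x$ avoids the finitely many tie hyperplanes and reaches $\lambda$. If the path to another leaf $\lambda'$ diverges at depth $i$, then $a_\lambda(x)-a_{\lambda'}(x)=t^i(\gamma+O(t))$ for some $\gamma>0$. Thus $a_\lambda(x)$ is the unique maximum for all sufficiently small $t$.

Use these functions as the activations of each level, repeating every function $k_s$ times in the last level. Fill unused positions with $a_{\lambda_0}-1$, where $\lambda_0$ is any leaf of that level's tree. For almost every $x$ and all sufficiently small $t$, the last level selects exactly the $k_s$ copies belonging to the leaf of $x$. The retrieval indicator therefore converges almost surely to $1_{\Gamma_1\wedge\dots\wedge\Gamma_k}$. Dominated convergence proves the lemma. ∎

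## B. Proofs for sampled splits

### B.1 Decorrelation

Let $\sigma(z_0,\dots,z_D)$ be the sign of the determinant with rows $(1,z_i)$. For $z=(z_1,\dots,z_D)\sim\mu^D$, define
$$\kappa(x,y)=\mathbb E_z[\sigma(x,z)\sigma(y,z)],\qquad\rho=\frac{1+\kappa}2,\qquad\delta=1-\rho .$$
For each fixed $x$, we have $\sigma(x,z)=\pm1$ almost surely. Hence $\delta(x,y)$ is the probability that a sampled split separates $x$ and $y$. We claim that
$$\langle\phi,\kappa\phi\rangle\le\frac{\|\phi\|^2}{D+1}\quad\text{for all }\phi\in L^2(\mu),\qquad\mathbb E\kappa^2\le\frac1{D+1}.\tag{2}$$

The first inequality is the Pauli bound [5] applied to $\sigma$, and we include its short proof. Take $\|\phi\|=1$. On $L^2(\mu^{D+1})$, let $T_i$ be the orthogonal projection onto $\phi$ in the variable $z_i$. Antisymmetry gives $T_iT_j\sigma=0$ for $i\ne j$. The $D+1$ vectors $T_i\sigma$ are therefore orthogonal, and each has squared norm $\langle\phi,\kappa\phi\rangle$. Their sum $U$ satisfies $\|U\|^2=\langle U,\sigma\rangle\le\|U\|$. Hence $(D+1)\langle\phi,\kappa\phi\rangle=\|U\|^2\le1$.

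The second inequality follows from the first, since $\mathbb E\kappa^2=\mathbb E_z\langle\sigma(\cdot,z),\kappa\,\sigma(\cdot,z)\rangle$.

### B.2 Cutting small sets

For every point $x$ and every set $S$ of positive mass, we claim that
$$\int_S\delta(x,y)\,d\mu(y)\ge\frac{\mu(S)}4\Big(1-(1-\mu(S))^D\Big).\tag{3}$$

Draw $y$ from $\mu(\cdot\mid S)$. Some sample point lies in $S$ with probability $1-(1-\mu(S))^D$. Condition on the index $i$ of the first such point and on the other $D-1$ sample points. Then $y$ and $z_i$ are independent and identically distributed.

Lift each point $p$ to $(1,p)$, and take the quotient by the span of the other $D-1$ lifted sample points. The quotient is a plane in which the images $\bar x,\bar y,\bar z_i$ are almost surely pairwise linearly independent. The sampled hyperplane becomes the line $\mathbb R\bar z_i$.

With probability at least $1/2$, the vectors $\bar y$ and $\bar z_i$ lie on the same side of $\mathbb R\bar x$. By symmetry, with probability at least $1/4$ they do so and $\bar z_i$ makes the smaller angle with $\bar x$. In that event $\mathbb R\bar z_i$ separates $\bar x$ from $\bar y$. This proves (3).

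Now fix $0\le t\le1/4$, and take $S=\{y:\delta(x,y)<t\}$ and $a=D\mu(S)$. Since $(1-\mu(S))^D\le1/(1+a)$, inequality (3) and AM–GM give
$$\begin{aligned}D\int(t-\delta(x,y))_+\,d\mu(y)&\le ta-\frac{a^2}{4(1+a)}\\&=\frac12-t-\frac14\Big((1-4t)(1+a)+\frac1{1+a}\Big)\\&\le\frac{1-2t-\sqrt{1-4t}}2 .\end{aligned}$$
The last expression is $t^2+2t^3+5t^4+\cdots$, with positive coefficients, and equals $t^2+12t^3$ at $t=1/4$. Therefore
$$\mathbb E(t-\delta)_+\le\frac{t^2+12t^3}D\qquad(0\le t\le1/4).\tag{4}$$

### B.3 Proof of Lemma 2

We first show that, for every mass and every partition $\Pi$,
$$\mathbb E[1_\Pi\,\rho^k]\le2^{-k}\operatorname{coll}(\Pi)+\frac{c_k}{kD}.\tag{5}$$
Write $\rho^k=2^{-k}+k2^{-k}\kappa+R$. Convexity gives $R\ge0$, so $\mathbb E[1_\Pi R]\le\mathbb ER$. By (2),
$$\mathbb E[1_\Pi\kappa]=\sum_{A\in\Pi}\langle1_A,\kappa1_A\rangle\le\frac1{D+1}.$$
The binomial expansion gives $R\le(1-k2^{-k})\kappa^2$. Together with (2), this proves (5) with $k$ in place of $c_k$.

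For the other expression in $c_k$, put $\psi(t)=(1-t)^k$. Then $R$ is the first-order Taylor remainder of $\psi(\delta)$ at $1/2$. Since $\psi''$ is nonnegative and nonincreasing on $[0,1]$,
$$R=\int_\delta^{1/2}\psi''(t)(t-\delta)\,dt\le\int_0^{1/4}\psi''(t)(t-\delta)_+\,dt+\psi''(1/4)\frac{\kappa^2}8 .$$
Apply (2) and (4), and extend the resulting integral to $[0,1]$. This gives
$$D\,\mathbb ER\le\frac2{k+1}+\frac{72}{(k+1)(k+2)}+\frac{k(k-1)}8\Big(\frac34\Big)^{k-2}.$$
Adding the linear term proves (5).

In the setting of the lemma, let $\rho_v(x,y)$ be the probability that $x$ and $y$ share a cell of $\Gamma'_v$. Independence and AM–GM bound the expected joint collision probability by
$$\mathbb E\Big[1_\Pi\prod_v\rho_v\Big]\le\frac1k\sum_v\mathbb E[1_\Pi\,\rho_v^k].$$
For each $A\in\Gamma_v$, apply (5) to $\mu(\cdot\mid A)$, multiply by $\mu(A)^2$, and sum over $A$. Because $\Pi$ refines $\Gamma_v$, this gives
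$$\mathbb E[1_\Pi\rho_v^k]\le2^{-k}\operatorname{coll}(\Pi)+\frac{c_k}{kD}\operatorname{coll}(\Gamma_v).$$
The second claim of the lemma follows. The first follows by applying (2) with $\phi=1$ in each cell. ∎

## C. Proofs for arbitrary branching factors

### C.1 Equipartition by trees and proof of Lemma 3

We use the following published theorem [9; 3, Theorem 1.2].

> Let $p$ be prime. Consider a continuous map from the ordered $p$-tuples of distinct points of $\mathbb R^{D+1}$ to the real $D\times p$ matrices with zero row sums. If it commutes with permutations of the $p$ indices, then it has a zero.

Given masses $\mu_1,\dots,\mu_D$, regard a tuple as $p$ distinct affine functions with argmax cells $A_1,\dots,A_p$. Apply the theorem to the matrix $(\mu_i(A_j)-1/p)_{ij}$, which is continuous because ties are null. Recursing within the cells along the prime factors of $b$ gives the equipartition theorem of [9, 12] in the form we need:

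> **(E)** For every $b\ge1$ and any $D$ or fewer masses, there is a tree with $b$ leaves, each of measure $1/b$ under every one of the masses.

To prove Lemma 3, start from $\Pi$. While the current refinement has at most $D$ cells, choose the next tree by (E) to equipartition each of them. The cells keep equal masses. If all $k$ trees are chosen this way, each final cell has mass $1/(gb^k)$.

Otherwise, a tree remains to be chosen when there are $N>D$ equal cells. Collect them into $D$ nonempty groups of mass at most $\lceil N/D\rceil/N\le2/D$, and equipartition each group. Every resulting cell has mass at most $2/(bD)$. Repeat this tree at any remaining levels. Each chosen tree also equipartitions $\mu$. ∎

### C.2 Proof of Lemma 4

Put $n=\lfloor D/2\rfloor\ge D/3$ and $M=n\lfloor d/2\rfloor\ge dD/9$. Consider finitely supported distributions $\nu$ on trees with $d$ leaves of mass $1/d$. In this section, let $\rho(x,y)$ be the probability under $\nu$ that $x$ and $y$ share a leaf, and put
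$$\delta=1-\rho,\qquad K=\rho-1/d .$$
The function $\delta$ is a pseudometric.

Call $\nu$ *admissible* if $\langle\phi,K\phi\rangle\le\|\phi\|^2/n$ for all $\phi$. The admissible distributions form a convex set. For a single tree $\Gamma$, the kernel is $K_\Gamma=\sum_{A\in\Gamma}\phi_A\otimes\phi_A$, where $\phi_A=1_A-1/d$ and $\sum_A\|\phi_A\|^2\le1$. Hence every admissible $\nu$ satisfies
$$\mathbb EK^2=\mathbb E_\Gamma\sum_A\langle\phi_A,K\phi_A\rangle\le\frac1n,\qquad\Pr[\delta\le\tfrac14]\le\Pr[K\ge\tfrac14]\le\frac{16}n.\tag{6}$$

**Step 1: cutting prescribed sets.** For any sets $S_1,\dots,S_M$ of positive mass, there is an admissible $\nu'$ whose pseudometric $\delta'$ satisfies
$$\iint_{S_j\times S_j}\delta'\,d\mu\,d\mu\ge\tfrac12\mu(S_j)^2\quad\text{for all }j.\tag{7}$$

To see this, divide the sets into $n$ groups of size $\lfloor d/2\rfloor$, and average the masses $\mu(\cdot\mid S_j)$ within each group. If a tree with $d$ leaves equipartitions these $n$ averages, then each leaf $A$ has $\mu(A\mid S_j)\le\lfloor d/2\rfloor/d\le1/2$. Such a tree satisfies (7).

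Use (E) to construct $T=1+\lfloor n/d\rfloor$ such trees in succession. Require the first also to equipartition $\mu$. Require each later tree also to equipartition $\mu$ conditioned on every leaf of every earlier tree. At most $2n\le D$ masses are involved each time.

The leaf labels of these trees are uniform and pairwise independent. The operator $dK_\Gamma$ is the orthogonal projection onto the mean-zero functions that are constant on the leaves of $\Gamma$. The $T$ projections therefore have orthogonal ranges. The uniform distribution on the trees has $\|K\|\le1/(dT)<1/n$, so it is admissible.

**Step 2: choosing the distribution.** Put $u=\delta+1/k$ and
$$\Phi(u)=(1/u-4)_+^2,\qquad w(u)=-\Phi'(u)=2(1/u-4)_+/u^2 .$$
On $[1/k,\infty)$, the function $w$ is nonnegative and has a finite Lipschitz constant $\Lambda$. Also $w(u)\ge u^{-3}$ for $u\le1/8$, and $w(u)\delta\le2u^{-2}1[\delta\le1/4]$.

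Fix $\tau\in(0,1)$ with $(1+\Lambda/2)\tau\le1/n$. Choose an admissible $\nu$ for which $J(\nu)=\mathbb E\Phi(u)$ is within $\tau^2$ of its infimum. For any admissible $\nu'$,
$$J(\nu)-\tau^2\le J((1-\tau)\nu+\tau\nu')\le J(\nu)-\tau\,\mathbb E[w(u)(\delta'-\delta)]+\Lambda\tau^2/2 .$$
Consequently
$$\mathbb E[w(u)\delta']\le2\Psi,\qquad\text{where }\ \Psi=\mathbb E\big[u^{-2}1[\delta\le\tfrac14]\big]+\frac1n<\infty.\tag{8}$$

**Step 3: counting close pairs.** Let $1/k\le t\le1/16$. There are finitely many distinct sets $B(x)=\{y:u(x,y)\le t\}$. For $j=1,\dots,M$, choose $S_j$ of largest mass among the sets $B(x)\setminus(S_1\cup\dots\cup S_{j-1})$. The masses $m_j=\mu(S_j)$ are nonincreasing. Put $Q=\sum_jm_j^2$.

Suppose a pair with $u\le t$ meets one of these sets, and let $S_j$ be the first that it meets. Given its point in $S_j$, the other point lies in a set of mass at most $m_j$. Such pairs have total probability at most $2Q$. The remaining pairs with $u\le t$ have probability at most $m_M\le\sqrt{Q/M}$.

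The sets $S_j$ are disjoint, and the triangle inequality gives $u\le2t\le1/8$ on each $S_j\times S_j$. Apply Step 1 to the nonnull sets, repeating one if necessary. Then (7) and (8) give $(2t)^{-3}Q/2\le2\Psi$, that is, $Q\le32t^3\Psi$. Thus
$$\Pr[u\le t]\le64t^3\Psi+\sqrt{32t^3\Psi/M}.\tag{9}$$

**Step 4: summing over scales.** Pairs with $t/2<u\le t$ contribute at most $4t^{-2}\Pr[u\le t]$ to $\Psi$. Sum this over those $t\in\{2^{-10},2^{-11},\dots\}$ that are at least $1/k$. These values satisfy $\sum t\le2^{-9}$ and $\sum t^{-1/2}\le3.5\sqrt k$. By (6), pairs with $u>2^{-10}$ contribute at most $2^{24}/n$. Using (9), we obtain
$$\Psi\le\frac\Psi2+80\sqrt{\frac{k\Psi}M}+\frac{2^{25}}n .$$
Since $80\sqrt{k\Psi/M}\le\Psi/4+6400k/M$, it follows that $\Psi=O(k/M+1/n)$.

**Step 5: drawing $k$ trees.** Write $\rho^k=d^{-k}+kd^{1-k}K+R$, where $R\ge0$ by convexity. If $\delta>1/4$, both $\rho$ and $1/d$ are at most $3/4$, so Taylor's theorem gives $R\le k^2(3/4)^{k-2}K^2$. If $\delta\le1/4$, then $K>0$ and
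$$R\le\rho^k\le e^{-k\delta}\le\frac2{(1+k\delta)^2}=\frac2{k^2u^2}.$$
Admissibility gives $\mathbb E[1_\Pi K]=\sum_{A\in\Pi}\langle1_A,K1_A\rangle\le1/n$. Combining these bounds with (6),
$$\mathbb E[1_\Pi\rho^k]-\frac{\operatorname{coll}(\Pi)}{d^k}\le\frac{k2^{1-k}+k^2(3/4)^{k-2}}n+\frac{2\Psi}{k^2}=O\Big(\frac1{kM}+\frac1{k^2n}\Big).$$
The quantity $\mathbb E[1_\Pi\rho^k]$ is the expected collision probability in the lemma. Since $d\le k$, the right-hand side is $O(1/(kdD))$. ∎
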